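\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\ST}{\widehat{\Sigma}^{\mathcal{T}}}
\newcommand{\SuT}{\widehat{\Sigma}_u^{\mathcal{T}}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assmp}{Assumption}[section]

\begin{document}

\title{Minimax Covariance Estimation for Approximate Factor Models
with as Few as Two Moments on the Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covariance estimation in the approximate factor model with observed
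factors, when the factors have $a\in[2,4]$ moments and the idiosyncratic errors
have $b\in(2,4]$ moments. For $a=b=4$ and pervasive factors, Fan, Wang and Zhong
bounded the errors in estimating the idiosyncratic covariance, the total
covariance and their inverses. We determine the minimax rates under each of
their losses for all $(a,b)$, allowing weak factors and adversarial outliers.
The estimator takes Schur complements within blocks of data and aggregates them
robustly. It runs in polynomial time and does not use $a$. For the idiosyncratic
covariance, two moments of the factors give the same rate as observing the
errors directly, and fewer than two do not. For the precision matrix with $b=4$
and pervasive factors, two moments give the sub-Gaussian rate once the dimension
$p$ reaches the sample size $n$, whereas four can be necessary when $p$ is
polynomially smaller than $n$. The rate changes form at $p\asymp\sqrt n$ and at
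$p\asymp n$.
\end{abstract}

\textbf{Keywords:} Robust covariance matrix, Approximate factor model,
Heavy-tailed factors, Minimax rate.

\section{Introduction}\label{sec:intro}

Large covariance matrices and their inverses are basic inputs to portfolio
allocation, classification and graphical modeling. When the dimension $p$ is not
small relative to the sample size $n$, they can be estimated only with the help
of structure. Two structures have been studied in depth: sparsity
\citep{BL08,CZ12}, and sparsity after the removal of a few common factors
\citep{FFL08,FLM11,FLM13}.

Heavy tails are a second obstacle. With four moments, robust estimates of the
individual covariances have uniform error of order $\sqrt{\log p/n}$, as for
Gaussian data \citep{ABFL18,Ke19}. With $s\in(2,4)$ moments the error becomes
$(\log p/n)^{1-2/s}$ \citep{ABFL18}. Rates that deteriorate with the tail index
also appear in work on volatility matrices \citep{SKF23} and on latent loading
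spaces \citep{BCM24}. Elliptical symmetry can remove this loss for the scatter
matrix or the loading space \citep{DZ24,CYC26}, but it forces the factors and
the errors to have the same tails.

This paper concerns the approximate factor model
\begin{equation}\label{eq:model}
y_t=Bf_t+u_t,\qquad t\le n.
\end{equation}
Both $y_t\in\mathbf R^p$ and $f_t\in\mathbf R^r$ are observed, $r$ is fixed, and
$u_t$ is uncorrelated with $f_t$ but need not be independent of it. The
covariance of $y_t$ is
\begin{equation}\label{eq:cov}
\Sigma=B\Sigma_fB^T+\Sigma_u,
\end{equation}
where $\Sigma_u$ is sparse. The closest earlier work is \citet{FWZ}. They
estimate the joint covariance of $(y_t,f_t)$ entry by entry, take a Schur
complement and threshold it. Their Theorem 3.1 shows that a pilot estimator with
entrywise error $O_P(\sqrt{\log p/n})$ yields the light-tailed rates for
$\Sigma_u$, $\Sigma_u^{-1}$, $\Sigma$ and $\Sigma^{-1}$, provided the factors are
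pervasive. Such a pilot exists when $f_t$ and $u_t$ both have four moments.

The requirement on the factors is restrictive. In the data analysis of
\citet{FWZ}, stock returns resemble a $t_4$ distribution, while the Fama--French
factors resemble a $t_2$. If the factors have only $a<4$ moments, no pilot has
the required accuracy, because $\Sigma_f$ itself cannot be estimated faster than
$n^{-(1-2/a)}$. Inserting the pilot of \citet{ABFL18} in their argument replaces
$\sqrt{\log p/n}$ by $(\log p/n)^{1-2/a}$ in every conclusion, and gives nothing
at $a=2$.

We show that much of this loss is avoidable, and we identify the part that is
not. Let the errors have $b$ moments. The minimax rate for $\Sigma_u$ and its
inverse is governed by $(\log p/n)^{1-2/b}$ for every $a\ge2$, and the threshold
$a=2$ is sharp. For $\Sigma^{-1}$, and for $\Sigma$ in the relative Frobenius
norm, the cost of heavy-tailed factors decreases with the dimension. When $b=4$
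and $p\log p\ge n$, all the bounds of \citet{FWZ} other than the max-norm bound
hold with $a=2$; the max-norm bound is then unattainable. Our results also cover
weak factors, outliers and exponentially small failure probabilities. Even at
$a=b=4$ they sharpen both terms of the earlier relative Frobenius bound.

The method reverses the order of two operations: Schur complements are taken
first, within blocks of data, and robust aggregation comes afterwards. The
factors then affect the estimate of $\Sigma_u$ only through the square of the
error in the loadings, and with two moments that square is just small enough.
The loadings themselves are aggregated over a different partition, whose block
length depends on $p/n$.

Several ingredients are known. Robust aggregation of blockwise least squares
fits is due to \citet{HS16} and \citet{Min15}, and medians of means without a
variance were analyzed by \citet{BCL13}. \citet{CYC26} use blocks to estimate
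latent elliptical factor models. We control the block designs by the small-ball
argument of \citet{KM15}, and aggregate vectors by the algorithm of
\citet{DKP20}. \citet{BP21} showed that dependence between noise and covariates
changes the rates of robust regression. Our loading bound is related to the work
of \citet{CTBJ22} on mean estimation under directional moments, which
corresponds here to the rate $(p/n)^{1/2-1/a}$ for $p\le n$. We obtain a faster
rate by using directional and coordinatewise moments together. The lower bounds
use rare events, as in \citet{DLLO16}. Their new feature is a family in which
the loadings vary in many directions while $\Sigma_u$ remains exactly the
identity, so that sparsity gives no information.

For a matrix $M$, we write $\|M\|_\infty$, $\|M\|$ and $\|M\|_F$ for the largest
absolute entry, the operator norm and the Frobenius norm. The relative Frobenius
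norm of \citet{FFL08} is
$\|M\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F$. For a random variable,
$\|X\|_{L_s}=(E|X|^s)^{1/s}$. A random sign is uniform on $\{-1,1\}$. The
positive constants $c$ and $C$ may change between occurrences, and $x\asymp y$
means $cy\le x\le Cy$.

Section~\ref{sec:est} gives the assumptions and the procedure.
Section~\ref{sec:theory} states the upper bounds, the matching lower bounds, and
the behavior below two moments. All proofs are in the appendix.

\section{Robust covariance estimation}\label{sec:est}

We observe $n$ pairs $(y_t,f_t)$ from \eqref{eq:model}. Before we see them, a
possibly randomized adversary may inspect the sample and replace at most
$\eta n$ pairs by arbitrary values. The setting of \citet{FWZ} is $\eta=0$.

\subsection{Assumptions}

Fix $L\ge1$, and let $a\in[2,4]$, $b\in(2,4]$, $q\in[0,1)$, $m\ge1$ and
$\lambda\ge1$. The first assumption is conditional sparsity, with the convention
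$0^0=0$.

\begin{assmp}\label{as:u}
$L^{-1}I\preceq\Sigma_u\preceq LI$ and $\max_i\sum_j|(\Sigma_u)_{ij}|^q\le m$.
\end{assmp}

The second assumption records the strength of the factors.

\begin{assmp}\label{as:B}
$\|B\|_\infty\le L$ and $1+\lambda_{\min}(B^TB)\ge\lambda$.
\end{assmp}

Pervasive factors correspond to $\lambda\asymp p$. The value $\lambda=1$ places
no restriction on their strength.

\begin{assmp}\label{as:mom}
The pairs $(f_t,u_t)$ are iid and centered, with $Eu_tf_t^T=0$,
$E\|f_t\|^a\le L^a$ and $\max_iE|u_{it}|^b\le L^b$. Moreover,
\begin{equation}\label{eq:sb}
P(|v^Tf_t|\ge1/L)\ge1/L\qquad\text{for every unit vector }v.
\end{equation}
\end{assmp}

It follows that $L^{-3}I\preceq\Sigma_f\preceq L^2I$. Condition \eqref{eq:sb}
says that the factors are not degenerate. When $a>2$, it follows for a suitable
$L$ from the moment bound and a lower bound on $\lambda_{\min}(\Sigma_f)$, by the
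Paley--Zygmund inequality. When $a=2$, it holds for any fixed distribution with
nonsingular covariance, because $E\min(|v^Tf_t|,1)$ is continuous and positive
on the unit sphere.

Let $\mathcal P$ be the class of distributions satisfying the three assumptions.
The model of \citet{FWZ} is the case $a=b=4$, $\lambda\asymp p$. Here we read
their lower bounds on $\Sigma_u$ and $\Sigma_f$ as bounds on the smallest
eigenvalues, which is how their proof uses them.

\subsection{Robust estimation procedure}\label{sec:proc}

Let $\delta\in(0,1/4]$ be the permitted failure probability. The block lengths
are determined by
\[
\eps_0=\eta+\frac{\log(1/\delta)}n,\qquad
\eps_1=\eps_0+\frac{\log p}n,\qquad
\eps_2=\min\Big\{1,\ \eps_0+\Big(\frac pn\Big)^{b/2}\Big\}.
\]
The accuracies of the components will be
\begin{equation}\label{eq:rates}
\begin{gathered}
w=\eps_1^{1-2/b},\qquad \phi_a=\eps_0^{1-2/a},\qquad
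\beta_a=\eps_1^{1-1/a-1/b},\\
\rho_a=\begin{cases}
\min\big\{\eps_2^{1/2-1/a},\ \sqrt p\,\eps_2^{1-1/a-1/b}\big\},&p\le n,\\
\sqrt{p/n},&p>n.
\end{cases}
\end{gathered}
\end{equation}
They refer, in order, to the entries of $\Sigma_u$, to $\Sigma_f$, to the entries
of $B$, and to $B$ in the Frobenius norm.

We use one subroutine. The following statement is Proposition 1.6 of
\citet{DKP20}, with a constant fraction of outliers and a failure probability
exponentially small in the number of points.

\begin{lem}\label{lem:dkp}
There are absolute constants $\alpha_0\in(0,1/8]$ and $C$, and a polynomial-time
algorithm, with the following property. Let $X_1,\dots,X_K$, $K\ge C$, be iid
vectors with unknown mean $\mu$ and unknown covariance $\Gamma$. Suppose that the
algorithm receives them after an adversary has inspected them and replaced at
most $\alpha_0K$. With probability at least $1-e^{-\alpha_0K}$, its output is
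within Euclidean distance $C(\sqrt{\tr(\Gamma)/K}+\sqrt{\|\Gamma\|})$ of $\mu$.
\end{lem}

In the procedure, $N_*$, $A$ and $C_0$ are sufficiently large constants. They are
chosen in this order and depend only on $L$ and $r$.

\begin{itemize}[leftmargin=.7in]
\item[\textbf{Step} 1] For each $j=0,1,2$, form partition $j$ by dividing the
sample into $K_j=\lfloor n/N_j\rfloor$ blocks of length
$N_j=\max\{N_*,\lfloor(A\eps_j)^{-1}\rfloor\}$, discarding the remainder. In block
$k$, let $S_{11}$, $S_{12}$ and $S_{22}$ be the averages of $y_ty_t^T$, $y_tf_t^T$
and $f_tf_t^T$. With $+$ denoting the pseudoinverse, compute
\[
B^{(k)}=S_{12}S_{22}^+,\qquad U^{(k)}=S_{11}-S_{12}S_{22}^+S_{12}^T.
\]
\item[\textbf{Step} 2] Let $\hS_f$ be the entrywise median of the matrices
$S_{22}$ over partition 0, with its eigenvalues clipped to $[L^{-3},L^2]$. Let
$\hS_u$ and $\check B$ be the entrywise medians of $U^{(k)}$ and $B^{(k)}$ over
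partition 1. Let $\widetilde B$ be the output of Lemma~\ref{lem:dkp} applied to
the $B^{(k)}$ of partition 2, regarded as vectors in $\mathbf R^{pr}$.
\item[\textbf{Step} 3] For $a'\in\{2+i/n:0\le i\le2n\}$, obtain $B(a')$ by
clipping each entry of $\widetilde B$ to within $C_0\beta_{a'}$ of the same entry
of $\check B$. Let $\hat a$ be the largest $a'$ for which
$\|B(a')-\widetilde B\|_F\le C_0\rho_{a'}$, and set $\hB=B(\hat a)$. If there is no
such $a'$, set $\hB=\check B$.
\item[\textbf{Step} 4] Obtain $\SuT$ from $\hS_u$ by setting to zero all entries
of absolute value below $2C_0w$. The final estimator is
\[
\ST=\hB\hS_f\hB^T+\SuT.
\]
\end{itemize}

Step 3 applies the method of \citet{Lep91} to produce one loading estimate that
is accurate in two norms. The procedure uses $b$, $L$, $\eta$ and $\delta$. It
does not use $a$, $\lambda$, $m$ or $q$.

\section{Theoretical analysis}\label{sec:theory}

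We first bound the errors of the procedure. We then show that the bounds cannot
be improved, and that the condition $a\ge2$ cannot be relaxed.

\subsection{General theoretical properties}

Unless stated otherwise, the constants in this subsection depend only on $L$ and
$r$. The following lemma takes the place of a single max-norm bound on the joint
covariance.

\begin{lem}\label{lem:comp}
Under Assumptions \ref{as:u} and \ref{as:mom}, if $\eps_1\le c$, then with
probability at least $1-\delta$,
\begin{gather*}
\|\hS_u-\Sigma_u\|_\infty\le C_0w,\qquad \|\hS_f-\Sigma_f\|_F\le C\phi_a,\\
\|\hB-B\|_\infty\le C\beta_a,\qquad \|\hB-B\|_F\le C\rho_a.
\end{gather*}
\end{lem}

The first bound does not involve $a$. It holds even at $a=2$, where $\Sigma_f$
has no uniformly consistent estimator. To state the main theorem, define
\begin{align*}
R_u&=mw^{1-q},&
R_{\rm rel}&=\sqrt m\,w^{1-q/2}+\frac{\min(\rho_a,1)+\phi_a}{\sqrt p},\\
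R_{\max}&=w+\beta_a+\phi_a,&
R_{\rm inv}&=mw^{1-q}+\min\Big(\frac{\rho_a}{\sqrt\lambda},1\Big)
+\frac{\phi_a}{\lambda}.
\end{align*}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:u}--\ref{as:mom}, suppose that $mw^{1-q}\le c$ for a
sufficiently small $c$. With probability at least $1-\delta$, the matrices $\SuT$
and $\ST$ are positive definite and
\begin{align}
\|\SuT-\Sigma_u\|+\|(\SuT)^{-1}-\Sigma_u^{-1}\|&\le CR_u,\label{eq:Ru}\\
\|\ST-\Sigma\|_\infty&\le CR_{\max},\label{eq:Rmax}\\
\|\ST-\Sigma\|_\Sigma&\le C(R_{\rm rel}+\sqrt p/n),\label{eq:Rrel}\\
\|(\ST)^{-1}-\Sigma^{-1}\|&\le CR_{\rm inv}.\label{eq:Rinv}
\end{align}
On the same event, the estimator equal to $\ST$ for $p\le n$ and to $\SuT$ for
$p>n$ is within $CR_{\rm rel}$ of $\Sigma$ in the norm $\|\cdot\|_\Sigma$.
\end{thm}

The next corollary gives a direct comparison with Theorem 3.1 of \citet{FWZ}.
Its constants also depend on a lower bound for $\lambda/p$.

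\begin{cor}\label{cor:main}
In Theorem~\ref{thm:upper}, let $b=4$, $\eta=0$, $\lambda\asymp p$, $p\ge4$ and
$\delta=1/p$, and write $w_n=\sqrt{\log p/n}$. For every $a\in[2,4]$, the left side
of \eqref{eq:Ru} is at most $Cmw_n^{1-q}$. If $p\log p\ge n$ or $a=4$, then also
\[
\|\ST-\Sigma\|_\Sigma\le C\Big(\frac{\sqrt p}n+\sqrt m\,w_n^{1-q/2}\Big),\qquad
\|(\ST)^{-1}-\Sigma^{-1}\|\le Cmw_n^{1-q}.
\]
If $a=4$, then in addition $\|\ST-\Sigma\|_\infty\le Cw_n$.
\end{cor}

At $a=4$ this recovers all four earlier rates, and improves the relative
Frobenius bound $\sqrt p\log p/n+mw_n^{1-q}$. The improvement of its second term
is the Frobenius bound of \citet{BL08}. When $p\log p\ge n$, three of the four
conclusions need only a finite variance for the factors.

\subsection{Minimax lower bounds}

Every term of the four rates is necessary, including the logarithmic factors.

\begin{thm}\label{thm:lower}
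Fix $\gamma\in(0,1)$. There are constants $L_0$, $p_0$ and $c$, depending only on
$r$ and $\gamma$, with the following property. Suppose that
\begin{equation}\label{eq:cond}
L\ge L_0,\quad p\ge p_0,\quad 4\le m\le\min\{w^{q-1},\,p^\gamma w^q\},\quad
1\le\lambda\le p/(4r).
\end{equation}
For each row of the table and each estimator of its target, there are a
distribution in $\mathcal P$ and an adversary for which, with probability greater
than $\delta$, the error is at least $c$ times the rate.
\begin{center}
\begin{tabular}{ccc}
\hline
Target&Norm&Rate\\
\hline
$\Sigma_u$ or $\Sigma_u^{-1}$&$\|\cdot\|$&$R_u$\\
$\Sigma$&$\|\cdot\|_\infty$&$R_{\max}$\\
$\Sigma$&$\|\cdot\|_\Sigma$&$R_{\rm rel}$\\
$\Sigma^{-1}$&$\|\cdot\|$&$R_{\rm inv}$\\
\hline
\end{tabular}
\end{center}
The first row remains valid when $B$ is known.
\end{thm}

The condition $m\le p^\gamma w^q$ says that a row of $\Sigma_u$ has at most
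$p^\gamma$ entries of size $w$ or more. If $B$ is known, the $u_t$ are observed.
Hence $\SuT$ has the best rate available to someone who sees the errors.

The term $\rho_a$ describes how the dimension offsets heavy-tailed factors. For
$b=4$, $\eta=0$, fixed $\delta$ and $\lambda\asymp p$, its contribution to
$R_{\rm inv}$ is
\begin{equation}\label{eq:phase}
\frac{\rho_a}{\sqrt p}\asymp
\begin{cases}
n^{-(3/4-1/a)},&p\le\sqrt n,\\
n^{-1/2}(n/p)^{2/a-1/2},&\sqrt n\le p\le n,\\
n^{-1/2},&p\ge n.
\end{cases}
\end{equation}
At $a=2$ the three values are $n^{-1/4}$, $p^{-1/2}$ and $n^{-1/2}$. To see why
they decrease, note that rare large values of the factors can displace the
loadings. Since $\|\Sigma_u\|$ is bounded, the displacement has bounded length,
whereas a pervasive column of $B$ has length of order $\sqrt p$. On the other
hand, if $q=0$, $m$ is bounded and $p$ is polynomially smaller than $n$, then
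\eqref{eq:phase} rules out the rate $\sqrt{\log p/n}$ for $\Sigma^{-1}$ for every
$a<4$.

The single estimator $\ST$ attains all the minimax rates, apart from the term
$\sqrt p/n$ in \eqref{eq:Rrel}, which is dominated when $p\le n$. For $p>n$,
Theorem~\ref{thm:upper} removes this term by discarding the factor component, at
the price of max-norm accuracy. No estimator avoids both losses.

\begin{thm}\label{thm:joint}
Assume \eqref{eq:cond} and $p>n$. For every estimator $\hS$ there is a
distribution in $\mathcal P$ under which, without outliers,
\[
P\big(\|\hS-\Sigma\|_\infty>1/2\ \text{ or }\
\|\hS-\Sigma\|_\Sigma>c\sqrt p/n\big)\ge1/2.
\]
\end{thm}

\subsection{Factors with fewer than two moments}

If $b/(b-1)<a<2$, then $\Sigma$ need not exist, but $Eu_tf_t^T$ and $\Sigma_u$ are
defined. The class $\mathcal P$ and the estimator $\hS_u$ therefore still make
sense.

\begin{thm}\label{thm:below}
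Let $b/(b-1)<a<2$ and $\kappa=2(1-1/a-1/b)$, so that $\kappa<1-2/b$. Under
Assumption~\ref{as:mom}, if $\eps_1\le c$, then
$\|\hS_u-\Sigma_u\|_\infty\le C\eps_1^\kappa$ with probability at least
$1-\delta$. Conversely, under \eqref{eq:cond}, every estimator of $\Sigma_u$ has
max-norm error at least $c\eps_0^\kappa$ with probability greater than $\delta$,
for some distribution in $\mathcal P$ and some adversary.
\end{thm}

The two bounds differ by at most a power of $\log p$. When $\eta=0$, $\delta$ is
fixed and $p$ is polynomial in $n$, they show that the entrywise rate $w$ is
unattainable for every $a<2$. Thus two moments of the factors is the exact
requirement for this rate.

\appendix
\section{Appendix}

\subsection{Upper bounds}

We begin with one uncontaminated block of length $N$. Put $\alpha=\alpha_0/4\le1/32$,
$t_N=L(2N/\alpha)^{1/a}$ and $\bar f_t=f_t\mathbf 1\{\|f_t\|\le t_N\}$, and define
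\[
W=\frac1N\sum_{t\le N}u_t\bar f_t^T,\qquad
\mathcal G=\Big\{\max_{t\le N}\|f_t\|\le t_N,\
\lambda_{\min}(S_{22})\ge\frac1{2L^3}\Big\}.
\]
The truncation is used only in the analysis. On $\mathcal G$, substituting
\eqref{eq:model} in Step 1 gives
\begin{equation}\label{eq:block}
B^{(k)}-B=WS_{22}^{-1},\qquad
U^{(k)}=\frac1N\sum_{t\le N}u_tu_t^T-WS_{22}^{-1}W^T.
\end{equation}

\begin{lem}\label{lem:block}
Let Assumption~\ref{as:mom} hold with some $a>1$. If $N\ge N_*$, then
$P(\mathcal G)\ge1-\alpha$. If $s\ge2$ and $1/2\le1/a+1/s\le1$, then for every
$v\in\mathbf R^p$,
\begin{equation}\label{eq:W}
E\|W^Tv\|^2\le\frac{3L^2}{\alpha}\,\|v^Tu_1\|_{L_s}^2\,N^{-2(1-1/a-1/s)}.
\end{equation}
\end{lem}

\begin{proof}
Markov's inequality gives $P(\|f_t\|>t_N)\le\alpha/(2N)$. The sets
$\{x:|v^Tx|\ge1/L\}$ are unions of two half-spaces in $\mathbf R^r$, so their VC
dimension is bounded in terms of $r$. By the VC inequality and \eqref{eq:sb}, for
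$N\ge N_*$ and with probability at least $1-\alpha/2$, every such set with
$\|v\|=1$ contains at least $N/(2L)$ of the $f_t$. In that case
$\lambda_{\min}(S_{22})\ge1/(2L^3)$. This proves the first claim.

For the second, let $\xi=v^Tu_1$ and $\omega=2/a+2/s-1\in[0,1]$. Since
$E\xi f_1=0$, H\"older's inequality gives
\[
\|E\xi\bar f_1\|=\|E\xi f_1\mathbf 1\{\|f_1\|>t_N\}\|
\le L\|\xi\|_{L_s}N^{-(1-1/a-1/s)}.
\]
Also $\|\bar f_1\|^2\le\|f_1\|^{a(1-2/s)}t_N^{a\omega}$, because the two exponents
are nonnegative and sum to 2. A second use of H\"older's inequality gives
\[
E\xi^2\|\bar f_1\|^2\le\|\xi\|_{L_s}^2L^{a(1-2/s)}t_N^{a\omega}
\le(2L^2/\alpha)\|\xi\|_{L_s}^2N^\omega.
\]
Now use $E\|W^Tv\|^2\le\|E\xi\bar f_1\|^2+N^{-1}E\xi^2\|\bar f_1\|^2$ and
$\omega-1=-2(1-1/a-1/s)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:comp}]
Rounding $a$ down to the grid of Step 3 preserves Assumption~\ref{as:mom}. It
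changes the quantities in \eqref{eq:rates} by a factor of at most $n^{1/n}\le2$,
since each $\eps_j\ge1/n$. We may therefore assume that $a$ is on the grid. If
$c\le(AN_*)^{-1}$, then
\begin{equation}\label{eq:K}
N_j\asymp1/\eps_j,\qquad K_j\asymp n\eps_j,\qquad
K_1\ge An\eps_1/2,\qquad K_2\ge K_0\ge An\eps_0/2.
\end{equation}
For large $A$, at most $\eta n\le\alpha_0K_j/2$ blocks of partition $j$ contain an
outlier.

\emph{The medians.} For iid centered $X_t$ and $1\le s\le2$, the inequality of
\citet{vBE65} states that $E|\sum_{t\le N}X_t|^s\le2NE|X_1|^s$. Apply it with
$s=b/2$ and with $s=a/2$, followed by Markov's inequality. In a clean block, each
of the bounds
\begin{equation}\label{eq:vbe}
\Big|\frac1N\sum_{t\le N}u_{it}u_{jt}-(\Sigma_u)_{ij}\Big|\le CN^{-(1-2/b)},\qquad
|(S_{22}-\Sigma_f)_{ij}|\le CN^{-(1-2/a)}
\end{equation}
then holds with probability at least $31/32$, for any given entry. By
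\eqref{eq:W} with $s=b$, any given row of $W$ has norm at most
$CN^{-(1-1/a-1/b)}$ with probability at least $31/32$. By \eqref{eq:block}, each
of
\begin{align}
|(B^{(k)}-B)_{ij}|&\le CN^{-(1-1/a-1/b)},\notag\\
|(U^{(k)}-\Sigma_u)_{ij}|&\le CN^{-(1-2/b)}+CN^{-2(1-1/a-1/b)}\label{eq:Uk}
\end{align}
holds with probability at least $7/8$. Since $a\ge2$, we have
$2(1-1/a-1/b)\ge1-2/b$, so the first term of \eqref{eq:Uk} dominates.

Consider one of these bounds over $K$ clean blocks. By Hoeffding's inequality it
fails in fewer than $3K/8$ of them, except with probability $e^{-K/8}$. Outliers
affect at most $K/8$ further blocks, so the median satisfies the bound. Clipping
eigenvalues is the Frobenius projection onto a convex set containing $\Sigma_f$,
and does not increase the Frobenius error. Thus, outside an event of probability
$(p^2+pr)e^{-K_1/8}+r^2e^{-K_0/8}$,
\begin{equation}\label{eq:med}
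\|\hS_u-\Sigma_u\|_\infty\le C_0w,\qquad
\|\check B-B\|_\infty\le C_0\beta_a,\qquad
\|\hS_f-\Sigma_f\|_F\le C\phi_a.
\end{equation}

\emph{The vector aggregate.} For the clean blocks of partition 2, let
$Z_k=WS_{22}^{-1}$ on $\mathcal G$ and $Z_k=0$ otherwise. These matrices are iid.
Applying \eqref{eq:W} with $s=b$ to each row of $W$ gives
\[
E\|Z_k\|_F^2\le Cp\,\eps_2^{2(1-1/a-1/b)}=:V_1.
\]
If $H$ has columns $H_1,\dots,H_r$, then
$\tr(H^TZ_k)^2\le C\sum_l\|W^TH_l\|^2$. Applying \eqref{eq:W} with $s=2$, and
using $\|\Sigma_u\|\le L$, we obtain
\[
V_2:=\sup_{\|H\|_F=1}E\big[\tr(H^TZ_k)^2\big]\le\min\{C\eps_2^{1-2/a},V_1\}.
\]
Hence $\|EZ_k\|_F^2\le V_2$, and the covariance of $Z_k$ has trace at most $V_1$
and operator norm at most $V_2$.

Except with probability $e^{-\alpha_0^2K_2/8}$, the event $\mathcal G$ fails in at
most $\alpha_0K_2/2$ blocks. The observed $B^{(k)}$ then differ from $B+Z_k$ for
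at most $\alpha_0K_2$ values of $k$. By Lemma~\ref{lem:dkp}, outside a further
event of probability $e^{-\alpha_0K_2}$,
\[
\|\widetilde B-B\|_F^2\le C(V_2+V_1/K_2),\qquad
V_1/K_2\le C(p/n)\,\eps_2^{1-2/a-2/b}.
\]
If $p\le n$, then $p/n\le\eps_2^{2/b}$, so $V_1/K_2$ is also at most
$\min\{C\eps_2^{1-2/a},V_1\}\le C\rho_a^2$. If $p>n$, then $\eps_2=1$ and
$V_2+V_1/K_2\le Cp/n$. In both cases
\begin{equation}\label{eq:tilde}
\|\widetilde B-B\|_F\le C_0\rho_a.
\end{equation}
By \eqref{eq:K} and $\delta\le1/4$, the exceptional probabilities sum to at most
$\delta$ when $A$ is large.

\emph{Combining the two estimates.} The matrix $B(a)$ is the point nearest to
$\widetilde B$ in a box that contains $B$, by \eqref{eq:med}. By \eqref{eq:tilde},
$a$ passes the test of Step 3, so $\hat a\ge a$. Both $\beta_a$ and $\rho_a$ are
nonincreasing in $a$. Therefore $\|\hB-\check B\|_\infty\le C_0\beta_a$ and
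$\|\hB-\widetilde B\|_F\le C_0\rho_a$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
The hypothesis implies $\eps_1\le w\le c$. We work on the event of
Lemma~\ref{lem:comp}, and write $\Delta=\hB-B$, $\Delta_f=\hS_f-\Sigma_f$ and
$\Delta_u=\SuT-\Sigma_u$.

An entry of $\Sigma_u$ of absolute value below $C_0w$ is estimated by zero, and
every entry is estimated with error at most $3C_0w$. Thus
$|(\Delta_u)_{ij}|\le3\min\{|(\Sigma_u)_{ij}|,C_0w\}$. Summing the absolute
entries and their squares along rows, as in \citet{BL08}, gives
\begin{equation}\label{eq:thr}
\|\Delta_u\|_\infty\le Cw,\qquad\|\Delta_u\|\le Cmw^{1-q},\qquad
\|\Delta_u\|_F^2\le Cpmw^{2-q}.
\end{equation}
For small $c$, the eigenvalues of $\SuT$ lie in $[1/(2L),2L]$. This proves
positive definiteness. Together with
$\Sigma_u^{-1}-(\SuT)^{-1}=\Sigma_u^{-1}\Delta_u(\SuT)^{-1}$, it also proves
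\eqref{eq:Ru}.

Next,
\begin{equation}\label{eq:dec}
\ST-\Sigma=B\Delta_fB^T+\Delta\hS_fB^T+B\hS_f\Delta^T+\Delta\hS_f\Delta^T+\Delta_u.
\end{equation}
Since $r$, $\|B\|_\infty$ and $\|\hS_f\|$ are bounded and $\beta_a\le1$, this gives
\eqref{eq:Rmax}. By \eqref{eq:cov}, both $\|\Sigma^{-1/2}\|$ and
$\|\Sigma^{-1/2}B\|$ are bounded. Hence \eqref{eq:dec} also gives
\[
\sqrt p\,\|\ST-\Sigma\|_\Sigma\le C(\phi_a+\rho_a+\rho_a^2+\|\Delta_u\|_F).
\]
We have $\rho_a\le1$ for $p\le n$, and $\rho_a+\rho_a^2\le2p/n$ for $p>n$. This
proves \eqref{eq:Rrel}. For the last sentence of the theorem, note that
$n^{-1/2}\le w\le R_{\rm rel}$. If $p\le n$, then $\sqrt p/n\le n^{-1/2}$. If $p>n$,
then $\|B\Sigma_fB^T\|_\Sigma\le\sqrt{r/p}\le\sqrt{r/n}$, because $B\Sigma_fB^T$ has
rank at most $r$ and lies between $0$ and $\Sigma$. The claim follows from
\eqref{eq:thr}.

It remains to prove \eqref{eq:Rinv}. If the eigenvalues of $S$ and $U$ are bounded
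above and away from zero, then for every $p\times r$ matrix $F$,
\begin{equation}\label{eq:damp}
\|(FSF^T+U)^{-1}F\|\le C\{1+\lambda_{\min}(F^TF)\}^{-1/2}.
\end{equation}
Indeed, with $H=U^{-1/2}FS^{1/2}$, the matrix on the left is
$U^{-1/2}(I+HH^T)^{-1}HS^{-1/2}$. Each singular value $x$ of $H$ satisfies
$x^2\ge c\lambda_{\min}(F^TF)$, and the corresponding singular value of
$(I+HH^T)^{-1}H$ is $x/(1+x^2)\le(1+x^2)^{-1/2}$.

Let $\Sigma_1=B\hS_fB^T+\SuT$. The inverses of $\Sigma$, $\Sigma_1$ and $\ST$ have
bounded norms. By \eqref{eq:damp},
\[
\|\Sigma^{-1}-\Sigma_1^{-1}\|
=\|\Sigma^{-1}(B\Delta_fB^T+\Delta_u)\Sigma_1^{-1}\|
\le C(\phi_a/\lambda+mw^{1-q}).
\]
If $\|\Delta\|\le\sqrt\lambda/2$, Weyl's inequality for singular values gives
$1+\lambda_{\min}(\hB^T\hB)\ge\lambda/4$. Then \eqref{eq:damp}, applied to $B$ and
to $\hB$, gives
\[
\|\Sigma_1^{-1}-(\ST)^{-1}\|
=\|\Sigma_1^{-1}(\Delta\hS_f\hB^T+B\hS_f\Delta^T)(\ST)^{-1}\|
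\le C\|\Delta\|/\sqrt\lambda.
\]
The left side is always bounded by a constant. In every case it is therefore at
most $C\min(\rho_a/\sqrt\lambda,1)$, which proves \eqref{eq:Rinv}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:main}]
Here $\eps_0=w_n^2$ and $w\asymp w_n$. If $p\log p\ge n$, then
$\phi_a+\rho_a\le2\max(1,\sqrt{p/n})\le2\sqrt p\,w_n$. If $a=4$, then
$\phi_a\asymp\beta_a\asymp w_n$. In that case $\rho_a\le C\sqrt p\,w_n$ as well:
for $p\le n$, use the first term of its minimum when $(p/n)^2\ge\eps_0$, and the
second term otherwise. Substitute these bounds in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Lower bounds}

We use two standard facts \citep[Chapter 2]{Tsy09}. The first is Fano's
inequality. If $\KL(P_j\|Q)\le D$ for $j\le J$ and some $Q$, then any rule based on
$n$ observations identifies $j$ with average probability at most
$(nD+\log2)/\log J$. The second is the Varshamov--Gilbert bound. After rescaling,
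it gives for each $k\ge16$ a set
$\mathcal M_k\subset\{\pm(10\sqrt k)^{-1}\}^k$ with
\[
|\mathcal M_k|\ge2^{k/8},\qquad\|\mu\|=1/10,\qquad
\|\mu-\mu'\|\ge1/15\quad(\mu\ne\mu'\in\mathcal M_k).
\]
In particular $k/100\le\frac18\log|\mathcal M_k|$. Note also that \eqref{eq:cond}
implies $\eps_0\le\eps_1\le w\le1/4$.

\begin{lem}\label{lem:test}
Let $P_1,\dots,P_J\in\mathcal P$, $J\ge2$, have targets at pairwise distance at
least $2t$ in some norm. Suppose that either
\begin{enumerate}[label=(\roman*),nosep]
\item the total variation distance between $P_1$ and $P_2$ is at most
$\eps_0/16$, where $\eps_0\le1$; or
\item $J\ge4$ and $n\max_j\KL(P_j\|Q)\le\frac18\log J$ for some $Q$.
\end{enumerate}
Then every estimator has error at least $t$ with probability greater than
$\delta$, for some $P_j$ and some adversary.
\end{lem}

\begin{proof}
Under (ii), Fano's inequality gives an error probability of at least $3/8$. Under
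(i), let $\tau$ be the total variation distance. Couple the two samples so that
they differ in a $\mathrm{Binomial}(n,\tau)$ number of positions. If
$\tau\le\eta/8$, this number is at most $\eta n$ with probability at least $7/8$,
and the adversary can then turn the first sample into the second. Otherwise
$\tau\le\log(1/\delta)/(8n)$, and the samples coincide with probability
$(1-\tau)^n\ge e^{-2n\tau}\ge\delta^{1/4}$. In both cases the observed data
coincide with probability greater than $2\delta$. When they do, the error is at
least $t$ for one of the two targets.
\end{proof}

All our distributions have a common form. Let $\ell=\lceil\lambda\rceil$ and
$p'=p-r\ell\ge p/2$. We specify a centered pair
$(h,x)\in\mathbf R\times\mathbf R^{p'}$. The first factor is $h$, and the other
factors are independent signs. The first $r\ell$ coordinates of $y$ form $r$ groups
of size $\ell$. Each coordinate in group $l$ is factor $l$ plus an independent
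sign. The last $p'$ coordinates of $y$ are $x$. Put
\[
\sigma^2=Eh^2,\qquad g=E(xh)/\sigma^2,\qquad U=\Cov(x)-\sigma^2gg^T.
\]
Let $B_0$ have the indicators of the $r$ groups as its columns. Then
\eqref{eq:model} holds, with $B$ obtained from $B_0$ by inserting $g$ in the last
$p'$ entries of the first column. The last $p'$ errors are $x-gh$, and
$\Sigma_u=\diag(I,U)$. The columns of $B$ are orthogonal, and $B^TB\succeq\ell I$.

The pair $(h,x)$ will be drawn from an \emph{ordinary} law with probability
$1-\eps$ and from an \emph{exceptional} law with probability $\eps\le1/2$. Under
the ordinary law, $h$ is a random sign $s$, so \eqref{eq:sb} holds by the
Paley--Zygmund inequality for sums of signs. For large $L_0$, the distribution
thus belongs to $\mathcal P$ provided that
\begin{itemize}[nosep]
\item $\|h\|_{L_a}$, $\|g\|_\infty$ and $\max_i\|x_i-g_ih\|_{L_b}$ are bounded by
absolute constants;
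\item $I/2\preceq U\preceq4I$, and $U$ satisfies the sparsity bound.
\end{itemize}
For diagonal $U\preceq4I$, sparsity follows from $m\ge4$. If two distributions
share $\eps$ and the ordinary law, their total variation distance is at most
$\eps$. By convexity, their Kullback--Leibler divergence is at most $\eps$ times
that of the exceptional laws.

To handle the relative norm, let $\Sigma_*=B_0B_0^T+I$. If $\|g\|\le1$,
$\sigma^2\le2$ and $U\preceq2I$, then $\Sigma\preceq2BB^T+2I\preceq6\Sigma_*$, and
so $\|M\|_\Sigma\ge\|M\|_{\Sigma_*}/6$ for all $M$. These conditions hold in
Families 1--4 below. For them it suffices to apply Lemma~\ref{lem:test} with the
fixed norm $\|\cdot\|_{\Sigma_*}$.

Finally, let $v_0\in\mathbf R^p$ be the normalized indicator of the first group.
Suppose that two distributions have $U=I$, the same $\sigma^2\ge1$, and
$\|g\|=\|g'\|\le\sqrt\ell$. Padding $g$ with zeros, we have
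\[
\Sigma v_0=v_0+\sigma^2\sqrt\ell\,(\sqrt\ell\,v_0+g),\qquad
\Sigma^{-1}v_0=v_0-\frac{\sigma^2\sqrt\ell\,(\sqrt\ell\,v_0+g)}
{1+\sigma^2(\ell+\|g\|^2)}.
\]
Since $\Sigma_*v_0=(1+\ell)v_0$ and $\Sigma_*$ is the identity on the last $p'$
coordinates, subtraction gives
\begin{equation}\label{eq:sep}
\|\Sigma-\Sigma'\|_{\Sigma_*}\ge\frac{\|g-g'\|}{\sqrt{2p}},\qquad
\|\Sigma^{-1}-(\Sigma')^{-1}\|\ge\frac{\|g-g'\|}{3\sqrt\ell}.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Each rate is a sum of at most three terms, so it suffices to treat the terms
separately. Put $c_1=(1-\gamma)/256$. Families 1 and 3 use $\eps=c_1\eps_1$. If
$\eps_1\le2\eps_0$, they satisfy condition (i) of Lemma~\ref{lem:test}. Otherwise
\begin{equation}\label{eq:few}
n\eps\le2c_1\log p,
\end{equation}
and we shall verify condition (ii).

\medskip\noindent\emph{Family 1: the terms involving $w$.}
Let $h=s$ be independent of $x$, so that $g=0$ and $B=B_0$ is known. Set
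\[
\theta=\eps^{1-2/b}\in[c_1w,w],\qquad d=\lfloor m\theta^{-q}/4\rfloor\ge1,\qquad
G=\lfloor p'/(2d)\rfloor.
\]
By \eqref{eq:cond}, $d\le p^\gamma/(4c_1)$. For large $p_0$ we therefore have
$G\ge p^{(1-\gamma)/2}\ge(2e)^4$ and $Gd\ge p/8$.

Form $G$ clusters of $2d$ coordinates of $x$. Each cluster has $d$ fixed members.
A further $Gd$ coordinates are assigned to the clusters by a map $\pi$ that takes
each of its $G$ values $d$ times. Any remaining coordinates are singleton
clusters. Under the ordinary law, the $x_i$ are independent signs multiplied by
$\{(1-\theta)/(1-\eps)\}^{1/2}\le1$. Under the exceptional law, each cluster draws
an independent sign, and all its coordinates equal that sign times $\eps^{-1/b}$.

Then $E|x_i|^b\le2$ and $U_\pi=(1-\theta)I+\theta M_\pi$, where $(M_\pi)_{ij}$
indicates that $i$ and $j$ share a cluster. The eigenvalues of $U_\pi$ lie in
$[3/4,3/2]$, because $2d\theta\le m\theta^{1-q}/2\le1/2$. Its sparsity measure is at
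most $1+2d\theta^q\le m$. Hence these distributions belong to $\mathcal P$.

There are at least $(G!)^d\ge(G/e)^{Gd}$ maps $\pi$. A Hamming ball of radius
$Gd/2$ contains at most $2^{Gd}G^{Gd/2}$ of them. We can thus choose
$J\ge G^{Gd/4}$ maps at pairwise distance at least $Gd/2$. Let $Q$ have the same
ordinary law, and independent signs for all coordinates in its exceptional law.
Then $\KL(P_\pi\|Q)\le2\eps Gd$. Under \eqref{eq:few} we have
$n\eps\le(\log G)/64$, which gives (ii).

Moving one coordinate to another cluster changes its covariance with $2d$ fixed
members. For two chosen maps, it follows that
$\|U_\pi-U_{\pi'}\|_F^2\ge2\theta^2Gd^2$. The difference has rank at most $2G$.
Consequently
\begin{gather*}
\|U_\pi-U_{\pi'}\|_\infty=\theta\ge cw,\qquad
\|U_\pi-U_{\pi'}\|\ge\theta d\ge cmw^{1-q},\\
p^{-1/2}\|U_\pi-U_{\pi'}\|_F\ge\theta\sqrt d/2\ge c\sqrt m\,w^{1-q/2}.
\end{gather*}
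Also $\|U_\pi^{-1}-U_{\pi'}^{-1}\|\ge\frac49\|U_\pi-U_{\pi'}\|$. Both $\Sigma$ and
$\Sigma_u$ are block diagonal with last block $U_\pi$. This gives the first term of
all four rates.

\medskip\noindent\emph{Family 2: the terms involving $\phi_a$.}
Let $\eps=\eps_0/16$, and let $x$ consist of independent signs, independent of
$h$. Under the exceptional law, take $h=0$ for one distribution and
$h=s\eps^{-1/a}$ for the other. Condition (i) holds, $g=0$ and $U=I$. The two
values of $\sigma^2$ are at most 2 and differ by $\eps^{1-2/a}\ge\phi_a/4$. In
both cases $v_0$ is an eigenvector of $\Sigma$, with eigenvalue $1+\ell\sigma^2$.
Hence
\[
\|\Sigma-\Sigma'\|_\infty\ge c\phi_a,\qquad
\|\Sigma-\Sigma'\|_{\Sigma_*}\ge c\phi_a/\sqrt p,\qquad
\|\Sigma^{-1}-(\Sigma')^{-1}\|\ge c\phi_a/\lambda.
\]

In the next two families, $h=s\eps^{-1/a}$ under the exceptional law. Then
$E|h|^a\le2$ and $\sigma^2=1-\eps+\eps^{1-2/a}\in[1,2]$. Since
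$\|h\|_{L_b}\le1+\eps^{1/b-1/a}$ and $a\ge2$,
\begin{equation}\label{eq:gh}
|g_i|\le2\eps^{1-1/a-1/b}\quad\text{implies}\quad\|g_ih\|_{L_b}\le4.
\end{equation}

\medskip\noindent\emph{Family 3: the term $\beta_a$.}
Take $\eps=c_1\eps_1$ and define $P_j$ for $j\le p'$ as follows. Under the ordinary
law, $x$ consists of independent signs, independent of $s$. Under the exceptional
law, $x_j=s\eps^{-1/b}$, and the other coordinates are independent signs
multiplied by $\eps^{-1/b}$. Then $E|x_i|^b\le2$ and
\[
E(x_ih)=\eps^{1-1/a-1/b}\mathbf 1\{i=j\},\qquad
\Cov(x)=(1-\eps+\eps^{1-2/b})I.
\]
As $\sigma^2\ge\eps^{1-2/a}$, the matrix $U$ is diagonal with entries in
$[1-\eps,2]$. By \eqref{eq:gh}, $P_j\in\mathcal P$. Let $Q$ use signs independent
of $s$ in all coordinates. Then $\KL(P_j\|Q)\le\eps\log2$, so \eqref{eq:few} implies
(ii). The number $E(x_jh)$ is the covariance of $x_j$ with any coordinate of the
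first group. The matrices $\Sigma$ are therefore separated by $c\beta_a$ in the max
norm.

\medskip\noindent\emph{Family 4: the terms involving $\rho_a$ when $p\le n$.}
The values $k\le p'$ and $\eps\le1/2$ will be chosen below. Divide the coordinates
of $x$ into $k$ sets of size at least $p'/(2k)$, and let
$V\in\mathbf R^{p'\times k}$ have their normalized indicators as columns. Then
$V^TV=I$, and each row of $V$ has one nonzero entry, which is at most
$2\sqrt{k/p}$. Put
\[
\vartheta=\tfrac12\min\{1,(p/k)\eps^{1-2/b}\},\qquad\nu=(1-\eps)/\sigma^2\in(0,1).
\]
For $\mu\in\mathbf R^k$ with $\|\mu\|\le1/10$, define $P_\mu$ by
\begin{align*}
\text{ordinary law:}\quad&x\sim N\big(0,(I-\vartheta VV^T)/(1-\eps)\big),\\
\text{exceptional law:}\quad&x=s\sqrt{\vartheta/\eps}\;V\zeta,\qquad
\zeta\sim N(\mu,I-\nu\mu\mu^T),
\end{align*}
where both normal vectors are independent of $s$. The ordinary law does not
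depend on $\mu$. Direct calculation gives
\[
g=\sigma^{-2}\sqrt\vartheta\,\eps^{1/2-1/a}V\mu,\qquad
\Cov(x)=I+\vartheta(1-\nu)V\mu\mu^TV^T.
\]
Since $1-\nu=\eps^{1-2/a}/\sigma^2$, the last term equals $\sigma^2gg^T$. Thus
$U=I$ for every $\mu$.

By the choice of $\vartheta$, under the exceptional law $|x_i|$ is at most
$\sqrt2\,\eps^{-1/b}$ times the absolute value of one coordinate of $\zeta$. Hence
$\|x_i\|_{L_b}\le C$. Likewise $|g_i|\le2\eps^{1-1/a-1/b}$, and $\|g\|\le1$. By
\eqref{eq:gh}, $P_\mu\in\mathcal P$. The formula for the divergence between normal
laws gives
\[
\KL(P_\mu\|P_0)\le\frac\eps2\big\{\|\mu\|^2-\nu\|\mu\|^2
-\log(1-\nu\|\mu\|^2)\big\}\le\eps\|\mu\|^2.
\]

If $(p/n)^{b/2}\le32\eps_0$, take $k=1$, $\eps=\eps_0/16$ and $\mu=\pm1/10$.
Condition (i) holds and $\eps\asymp\eps_2$. Therefore
$\|g-g'\|\ge c\sqrt\vartheta\,\eps^{1/2-1/a}\ge c\rho_a$.

Otherwise take $k=\lfloor n(p/n)^{b/2}/2\rfloor$, $\eps=k/n$ and
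$\mu\in\mathcal M_k$. Since $\eps_0\ge1/n$ and $p\le n$, we have $16\le k\le p/2$,
$\eps\le1/2$ and $\eps\asymp\eps_2$. Condition (ii) holds because
$n\KL(P_\mu\|P_0)\le k/100$. Moreover
$(p/k)\eps^{1-2/b}=(p/n)\eps^{-2/b}\ge1$, so $\vartheta=1/2$. Therefore
$\|g-g'\|\ge c\eps_2^{1/2-1/a}\ge c\rho_a$.

In both cases all the vectors $g$ have the same length. By \eqref{eq:sep}, we obtain
the terms $\rho_a/\sqrt p$ of $R_{\rm rel}$ and $\rho_a/\sqrt\lambda$ of
$R_{\rm inv}$.

\medskip\noindent\emph{Family 5: the terms involving $\rho_a$ when $p>n$.}
In $R_{\rm rel}$ this term is $p^{-1/2}\le w$, which is covered by Family 1. For
$R_{\rm inv}$, take $\eps=0$, $h=s$ and $x=gs+\zeta$, where $\zeta\sim N(0,I)$ is
independent of $s$ and
\[
g=\min\{\sqrt{p'/n},\sqrt\ell\}\,\mu,\qquad\mu\in\mathcal M_{p'}.
\]
Here $U=I$ and $\|g\|_\infty\le1$. The divergence from the distribution with $g=0$
is $\|g\|^2/2\le p'/(200n)$, so (ii) holds. By \eqref{eq:sep}, the precision
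matrices are separated by $c\min(\rho_a/\sqrt\lambda,1)$. This accounts for all the
terms.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:joint}]
Use Family 5 with $\ell=\lceil p/(4r)\rceil$. It lies in $\mathcal P$ for every
$\lambda$ allowed by \eqref{eq:cond}. Write $\Sigma_g$ for its covariance matrices
and $D$ for the minimum distance between its vectors $g$, so that $D^2\ge cp/n$.
Symmetrizing $\hS$ increases neither loss, so we take $\hS$ symmetric. Put
$t=D^2/17$, and call $g$ \emph{compatible} with $\hS$ if
\[
\|\hS-\Sigma_g\|_\infty\le1/2\quad\text{and}\quad
2\sqrt p\,\|\hS-\Sigma_g\|_{\Sigma_g}\le t.
\]
We claim that at most two vectors are compatible.

Let $H_0$ be the $p\times p'$ matrix that embeds the last $p'$ coordinates, and let
$H_g=H_0-v_0g^T/\sqrt\ell$. Its columns are orthogonal to those of $B$. Hence
$\Sigma_gH_g=H_g$, and also $\|H_g\|^2\le2$. For compatible $g$, this gives
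\[
\|H_g^T(\hS-I)H_g\|=\|H_g^T(\hS-\Sigma_g)H_g\|\le t.
\]
The max-norm condition gives $z:=v_0^T(\hS-I)v_0/\ell\ge1/2$. Completing the
square,
\[
H_g^T(\hS-I)H_g=z(g-\hat g)(g-\hat g)^T+M,
\]
where $\hat g$ and $M$ depend on $\hS$ but not on $g$. Suppose that $g\ne g'$ are
compatible, and put $v=g-\hat g$ and $v'=g'-\hat g$. Then
\[
4t\ge\|vv^T-v'v'^T\|\ge\tfrac12\|v-v'\|\,\|v+v'\|\ge\tfrac12D\|v+v'\|.
\]
A third compatible vector would give
$D\le\|v'-v''\|\le\|v+v'\|+\|v+v''\|\le16t/D<D$. This proves the claim.

Now guess $g$ uniformly among the compatible vectors, if there are any. By Fano's
inequality, the average probability of a correct guess is at most
$1/8+8/p'\le1/4$. The average probability that the true $g$ is compatible is
therefore at most $1/2$. Since $t/(2\sqrt p)\ge c\sqrt p/n$, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:below}]
Lemma~\ref{lem:block} with $s=b$ and the first bound in \eqref{eq:vbe} remain
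valid. So does \eqref{eq:Uk}, whose second term now dominates. The median argument
in the proof of Lemma~\ref{lem:comp} gives the upper bound.

For the lower bound, let $\eps=\eps_0/16$. Under the first distribution, $h=s$ and
$x$ consists of independent signs, independent of $s$, so that $U=I$. The second
distribution has this as its ordinary law. Under its exceptional law,
\[
h=s\eps^{-1/a},\qquad x_1=g_1h+s\eps^{-1/b},\qquad
g_1=\frac{\eps^{1-1/a-1/b}}{1-\eps},
\]
and the other coordinates of $x$ are unchanged. Then
$E(x_1-g_1h)h=-(1-\eps)g_1+\eps^{1-1/a-1/b}=0$, so $g_1$ is indeed the loading of
$x_1$. The quantities $g_1$, $\|h\|_{L_a}$ and $\|x_1-g_1h\|_{L_b}$ are bounded. The
matrix $U$ differs from $I$ only in the entry
\[
U_{11}=(1-\eps)(1+g_1^2)+\eps^{1-2/b}\in[1+\eps^\kappa,4].
\]
Lemma~\ref{lem:test}(i) completes the proof.
\end{proof}

\end{document}
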